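# Optimal Sparsification of Semi-Dual Hessians for Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Newton methods for entropic optimal transport replace the $m\times n$ plan inside the Hessian by a matrix with few nonzero entries. The recent IBSN method does this in the semi-dual, by thresholding a row-stochastic matrix and renormalizing it, so that its surrogate is the exact Hessian of another plan. We ask how few entries such a plan needs in order to match the Hessian to relative accuracy $\varepsilon$ in every direction. Spectral graph sparsification gives $O((m+n)/\varepsilon^2)$ entries, and the factor $\varepsilon^{-2}$ is unavoidable for the two-dual Hessian. We show that the semi-dual Hessian needs only $O((m+n)/\varepsilon+nr_\varepsilon)$ entries, with both marginals preserved. Here $r_\varepsilon$ is the last index at which the singular values of the plan satisfy $\sigma_k^2\ge k\varepsilon^2$. We prove a matching lower bound for every value of $r_\varepsilon$. In particular, the worst case for $m,n\ge\varepsilon^{-2}$ is $\Theta(m/\varepsilon+n/\varepsilon^2)$, while $O((m+n)/\varepsilon)$ entries suffice for every bounded cost at fixed regularization. For the quadratic cost on a $d$-dimensional grid, allowing an additional additive error $\tau$, we obtain $O((m+n)/\varepsilon)+O_d(n\log^d(n/\tau))$ entries, uniformly in the marginals and the regularization.

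## 1 Introduction

Optimal transport (OT) compares probability distributions through the cost of moving one onto the other. It is widely used in learning, imaging and statistics [1]. Given a cost matrix $C\in\mathbb R_+^{m\times n}$, positive probability vectors $a,b$ and a parameter $\eta>0$, the entropy-regularized problem (EOT) [2] is
$$
\min_{X\ge0,\ X\mathbf 1=a,\ X^\top\mathbf 1=b}\ \langle C,X\rangle+\eta\sum_{i,j}X_{ij}\log X_{ij}.
$$
Newton's method solves its dual to high accuracy, but the Hessian contains all $mn$ entries of the current plan. Several solvers therefore discard the small entries [3–6].

The Inexact Bregman Sparse Newton method (IBSN) of Pan, Li, Dai and Yan [7] sparsifies differently from its predecessors. It first eliminates the row potentials. Up to the factor $1/\eta$, the Hessian becomes
$$
H(P)=\operatorname{diag}(P^\top a)-P^\top\operatorname{diag}(a)P,\tag{1}
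$$
where $P$ is the row-normalized plan. IBSN then uses $H(P_\rho)$, where $P_\rho$ is obtained by deleting the entries below $\rho$ in all rows but one and renormalizing. The matrix $H(P_\rho)$ is dense, yet it can be applied in time proportional to the number of entries of $P_\rho$. The analysis in [7] bounds the absolute error of this surrogate, but not the number of entries that survive.

In this paper we ask what the best surrogate of this form can achieve: **how sparse can a row-stochastic $Q$ be if $H(Q)$ must lie within a factor $1\pm\varepsilon$ of $H(P)$?** Viewing the plan as a bipartite graph gives $O((m+n)/\varepsilon^2)$ entries [9,11,14], which is the best general bound we know of in the literature. We show that the semi-dual allows substantially fewer.

**Contribution.**

- We construct a sparsifier with $O((m+n)/\varepsilon+nr_\varepsilon)$ entries and the same marginals as the original plan (Theorem 4.2). No assumption on conditioning is needed.
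- For the quadratic cost with targets on a grid, we obtain a size of order $(m+n)/\varepsilon$, plus a polylogarithmic number of entries per column, at every regularization level (Theorem 4.5).
- We prove that the first bound is optimal for every value of $r_\varepsilon$, and that the second fails for general point sets in the plane (Theorem 5.2). We also find the leading constant when $m\gg n^2$ (Theorem 5.3). All proofs are in Appendix B.

**Notation.** Throughout, $m,n\ge2$ and $0<\varepsilon\le1/2$. We write $A\approx_\varepsilon B$ for $(1-\varepsilon)B\preceq A\preceq(1+\varepsilon)B$, and we identify symmetric matrices with quadratic forms. For $B\succeq0$ this relation implies
$$
|f^\top(A-B)h|\le\varepsilon\,(f^\top Bf)^{1/2}(h^\top Bh)^{1/2}.\tag{2}
$$
The vector $P_i$ is the $i$-th row of $P$, written as a column, and $\operatorname{nnz}$ counts nonzero entries. For weights $w$ we put $\|f\|_w^2=\sum_ew_ef_e^2$. Implied constants are absolute unless a subscript says otherwise, and $\widetilde O$ hides powers of $\log(m+n)$.

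## 2 Related Work

**Sparse methods for OT.** The Newton-type methods [3–6] truncate the two-dual Hessian by magnitude, and [5] adds a low-rank correction. Importance sampling of the kernel has been used to speed up Sinkhorn's algorithm [21]. The surrogate (1) with a renormalized sparse factor comes from [7].

**Spectral sparsification.** A graph on $v$ vertices has a spectral sparsifier with $O(v/\varepsilon^2)$ edges, and this order is necessary for the complete graph [8,9]. The weighted degrees can be preserved as well [10,11,14]. Singular-value sparsifiers give a stronger guarantee while keeping row and column sums [15,16]. Applied to a plan, all of these approximate the entire bipartite Laplacian, so they are subject to the $\varepsilon^{-2}$ lower bound of Proposition 5.1(ii).

**Discrepancy.** Reis and Rothvoss [12] constructed sparsifiers by repeated partial coloring. Lau, Wang and Zhou [14] made this deterministic using the regularized potential of Pesenti and Vladu [13]. Our Lemma 4.1 adapts their argument to two families of different dimensions. One-sided sparsification of two families appears in [20].

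**Size proportional to $1/\varepsilon$.** Such sizes are known for weaker guarantees, including effective resistances of dense expanders [17] and sketches of a single quadratic form value [18]. Combining a $\sqrt\varepsilon$-accurate embedding with finer control of a first-order term is familiar from regression [19] and resistance sparsifiers [10], and Lemma 3.1 follows this principle. For the uniform square plan, a size of $O(n/\varepsilon)$ also follows by squaring a bipartite expander. Our results concern general plans and all directions at once.

**Cap coverings and low rank.** Taylor expansion gives low-rank approximations of Gaussian kernels whose rank grows as $\eta$ decreases [22,23]. We remove this dependence with a lattice version of the economic cap covering by Macbeath regions, due to Ewald, Larman and Rogers [24] and Bárány and Larman [25].

## 3 Background

IBSN starts from $ab^\top$. Each outer iteration multiplies the plan entrywise by $e^{-C/\eta}$ and rescales its rows and columns. However inexact the earlier solves were, every row-stochastic matrix met in outer iteration $k$ therefore has the form
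$$
P_{ij}=\frac{\beta_je^{-C_{ij}/\eta_k}}{\sum_l\beta_le^{-C_{il}/\eta_k}},\qquad \eta_k=\frac{\eta}{k+1},\quad\beta_j>0.\tag{3}
$$
The case $k=0$ is ordinary EOT. Put $X=\operatorname{diag}(a)P$ and $\nu=P^\top a$. The semi-dual gradient is $g=\nu-b$, and the shifted Newton matrix is $H(P)/\eta+\|g\|I$.

Unless stated otherwise, $P$ is any row-stochastic matrix with no zero column. An **$\varepsilon$-sparsifier** of $P$ is a row-stochastic $Q\in\mathbb R_+^{m\times n}$ with $H(Q)\approx_\varepsilon H(P)$. It is **balanced** if $Q^\top a=\nu$, in which case it also reproduces the gradient.

For $Y\in\mathbb R_+^{m\times n}$, the two-dual Hessian $\mathcal H(Y)$ is the form $(u,f)\mapsto\sum_{ij}Y_{ij}(u_i+f_j)^2$. Minimizing $\mathcal H(X)$ over $u$ gives
$$
f^\top H(P)f=\sum_ia_i\operatorname{Var}_{P_i}(f)=\|\psi_f\|_X^2,\qquad(\psi_f)_{ij}:=f_j-(Pf)_i.
$$
For a function $\phi$ of $(i,j)$, define $\delta(\phi)=\sum_{ij}(Y-X)_{ij}\phi_{ij}$. Products of such functions are taken entrywise.

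**Lemma 3.1.** *Let $Y\ge0$ have row sums $a_is_i>0$, and let $Q$ be its row normalization. If $\mathcal H(Y)\approx_\zeta\mathcal H(X)$, then for every $f$,*
$$
\sum_ia_is_i\operatorname{Var}_{Q_i}(f)=f^\top H(P)f+\delta(\psi_f^2)-R_f,\qquad 0\le R_f\le\frac{\zeta^2}{\min_is_i}\,f^\top H(P)f.
$$

When all $s_i=1$, the left side is $f^\top H(Q)f$. A two-dual accuracy of order $\sqrt\varepsilon$ is thus enough, provided the term $\delta(\psi_f^2)$ is controlled separately.

For that purpose, regard $P$ as a map from $\ell^2(\nu)$ to $\ell^2(a)$. It is a contraction by Jensen's inequality. Let $1=\sigma_1\ge\dots\ge\sigma_n\ge0$ be its singular values, with orthonormal right singular vectors $v_1=\mathbf 1,v_2,\dots,v_n$, and set $\sigma_{n+1}=0$. Define
$$
r_\varepsilon(P)=\max\{k:\sigma_k^2\ge k\varepsilon^2\},\qquad\chi(P)=\sum_k\sigma_k^2=\sum_{ij}\frac{X_{ij}^2}{a_i\nu_j}.
$$
Since $\sigma_k\le1$ and $k\sigma_k^2\le\chi$,
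$$
1\le r_\varepsilon\le\min\{\operatorname{rank}P,\ \varepsilon^{-2},\ \sqrt\chi/\varepsilon\}.\tag{4}
$$

## 4 Methodology

Section 4.1 gives the reweighting tool. Section 4.2 applies it to general plans, and Section 4.3 to plans on grids.

### 4.1 Sparsifying at two accuracies

We need one set of weights that is coarsely accurate on a large space, finely accurate on a small space, and exact on a list of linear equations.

**Lemma 4.1.** *Let $c_0=6000$. For $s=1,2$, let $(M_e^s)_{e\in E}$ be a finite family of positive semidefinite matrices of order $d_s$. Let $\mathcal S\subseteq\mathbb R^E$ be a subspace of codimension at most $\kappa$. For every $N\ge c_0^2(\kappa+d_1+d_2)$ there is $w\in\mathbb R_+^E$ such that $\operatorname{nnz}(w)\le N$, $w-\mathbf 1\in\mathcal S$, and*
$$
\sum_ew_eM_e^s\ \approx_{c_0\sqrt{d_s/N}}\ \sum_eM_e^s\qquad(s=1,2).
$$

The proof is a deterministic walk with $O(|E|^2)$ steps, each consisting of linear algebra and scalar minimization.

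### 4.2 The proposed algorithm

**Algorithm 1** (Balanced sparsification). *Input:* $a$, $P$, an integer $1\le r\le n$, and a budget $N$.

1. For every $(i,j)$, define the forms
$$M^1_{ij}(f,h)=X_{ij}(f_j+(Ph)_i)^2\ \text{ on }\mathbb R^{2n},\qquad M^2_{ij}(u,f)=X_{ij}(u_i+f_j)^2\ \text{ on }\mathbb R^{m+n}.$$
2. Let $\mathcal S$ consist of the arrays $x$ satisfying
$$\sum_jx_{ij}X_{ij}=0\quad(i\le m),\qquad\sum_ix_{ij}X_{ij}(Pv_k)_i=0\quad(j\le n,\ k\le r).$$
3. Obtain $w$ from Lemma 4.1.

*Output:* $Q_{ij}=w_{ij}P_{ij}$.

The first equations keep $Q$ row-stochastic. The remaining ones make each column integrate the leading $r$ singular functions exactly.

**Theorem 4.2.** *If $N\ge4c_0^2(m+rn)$, Algorithm 1 returns a balanced row-stochastic $Q$ with $\operatorname{nnz}(Q)\le N$ and*
$$
\Big(1-5c_0\sigma_{r+1}\sqrt{\tfrac nN}-c_0^2\tfrac{m+n}N\Big)H(P)\preceq H(Q)\preceq\Big(1+5c_0\sigma_{r+1}\sqrt{\tfrac nN}\Big)H(P).
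$$
*Consequently, every $P$ has a balanced $\varepsilon$-sparsifier with*
$$
O\Big(\frac{m+n}{\varepsilon}+n\,r_\varepsilon(P)\Big)
$$
*nonzero entries.*

By (4), this size is at most
$$
O\Big(\frac m\varepsilon+\frac n\varepsilon\min\Big\{\frac1\varepsilon,\sqrt\chi\Big\}\Big).\tag{5}
$$
For a matrix of the form (3) with $C_{ij}\in[0,1]$, any two entries in one column differ by a factor of at most $e^{2/\eta_k}$. Hence $\chi\le\max_{ij}P_{ij}/\nu_j\le e^{2/\eta_k}$. At fixed regularization, $O((m+n)/\varepsilon)$ entries therefore suffice for every bounded cost, with no smoothness assumption.

If balance is not required, the worst-case form of (5) can be reached quickly, up to a logarithm.

**Proposition 4.3.** *For positive $P$, a randomized algorithm using $\widetilde O(mn)$ arithmetic operations returns, with probability at least $2/3$, an $\varepsilon$-sparsifier with $O((m/\varepsilon+n/\varepsilon^2)\log(m+n))$ nonzero entries.*

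### 4.3 Quadratic cost on a grid

The effective regularization $\eta_k$ tends to zero during a run of IBSN, and many singular values may then be close to one. **Does the improvement survive in this regime?** It does for the quadratic cost when the targets form a grid, as they do for images.

Index the columns by $\mathcal G=\prod_{l=1}^d\{1,\dots,n_l\}$, so that $n=|\mathcal G|$. Call a row-stochastic $P$ a **grid plan** if
$$
P_{iy}=\exp(\ell_i(y)-h(y))\qquad(y\in\mathcal G),
$$
where each $\ell_i$ is affine on $\mathbb R^d$ and $h$ is arbitrary. If $C_{iy}$ is a multiple of $\|x_i-y\|^2$, expanding the square shows that (3) is a grid plan. This holds for all source points $x_i$, all marginals and all $\eta_k$.

**Lemma 4.4.** *Let $P$ be a grid plan and let $L\ge\log n$. There are a partition of the rows into sets $I_k$, column sets $J_k$, and a matrix $\widehat P$ supported on $\bigcup_kI_k\times J_k$ such that*
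$$
\sum_k|J_k|=O_d(n),\qquad\operatorname{rank}\widehat P_{I_k\times J_k}=O_d(L^d),\qquad\max_{i,y}|P_{iy}-\widehat P_{iy}|\le e^{-L}.
$$

An average column thus meets a bounded number of blocks of low rank. We can replace the global singular functions in Algorithm 1 by local ones.

**Theorem 4.5.** *For every grid plan $P$ and every $\tau\in(0,1)$, there is a balanced row-stochastic $Q$ with*
$$
\operatorname{nnz}(Q)=O\Big(\frac{m+n}\varepsilon\Big)+O_d\Big(n\log^d\frac n\tau\Big)
$$
*and*
$$
(1-\varepsilon)H(P)-\tau I\preceq H(Q)\preceq H(P)+\tau I.
$$

**Effect on the Newton direction.** The shift used by IBSN absorbs the additive term. Let $B=H(P)/\eta+\|g\|I$ with $g\ne0$, and define $\widetilde B$ from $Q$ in the same way. Theorem 4.2, or Theorem 4.5 with $\tau\le\varepsilon\eta\|g\|$, gives $\widetilde B\approx_\varepsilon B$. Therefore
$$
\|B^{1/2}(\widetilde B^{-1}g-B^{-1}g)\|\le\frac{\varepsilon}{1-\varepsilon}\|B^{-1/2}g\|.
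$$
The direction has relative error at most $2\varepsilon$ in the energy norm, whatever the condition number. No dense row has to be retained.

## 5 Theoretical Analysis

This section shows that the sizes above are optimal. The lower bounds do not assume that $Q$ is balanced.

### 5.1 Lower bounds for a given plan

Let $p=\sum_ia_i\|P_i\|^2$, so that $1/p$ measures how many columns a row is spread over. Let $m_a=1/\|a\|_\infty$, which equals $m$ for uniform weights.

**Proposition 5.1.** *Fix any $a$ and $P$.*

*(i) If $Q$ is row-stochastic and $H(Q)\succeq(1-\varepsilon)H(P)-\tau I$ with $\tau\ge0$, then*
$$\operatorname{nnz}(Q)\ge\frac{m_a}{\varepsilon+p+n\tau}.$$

*(ii) If a symmetric matrix $S\approx_\varepsilon\mathcal H(X)$ has off-diagonal block $Y\in\mathbb R^{m\times n}$, then*
$$\operatorname{nnz}(Y)\ge\frac{(1-\varepsilon)^2m_a}{(\varepsilon+\sqrt p)^2}.$$

Consider a square problem with $m_a=\Theta(n)$, $p\le\varepsilon^2$ and $\chi=O(1)$. The optimal size is $\Theta(n/\varepsilon)$ for the semi-dual Hessian, and it is $\Theta(n/\varepsilon^2)$ for the two-dual Hessian. This separation holds for each such plan.

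### 5.2 Worst-case optimality

**Theorem 5.2.** *For every integer $1\le r\le\min\{m,n,\varepsilon^{-2}\}$, there are $a$ and a positive $P$ with $r_\varepsilon(P)\le r$ such that every $\varepsilon$-sparsifier of $P$ has*
$$
\Omega\Big(\min\Big\{mn,\ \frac{m+n}\varepsilon+nr\Big\}\Big)
$$
*nonzero entries. The matrix $P$ can be taken of the form (3) for the quadratic cost in the plane.*

Together with Theorem 4.2 and the trivial choice $Q=P$, this determines the worst-case size over all plans:
$$
\Theta\Big(\min\Big\{mn,\ \frac m\varepsilon+\min\Big\{n^2,\frac n{\varepsilon^2}\Big\}\Big\}\Big).
$$
It also shows that Theorem 4.5 cannot hold for arbitrary planar targets. The hard instance places at least half of the targets at one point.

When the eliminated side is much larger, we can identify the leading constant.

**Theorem 5.3.** *For every $P$ and every integer $s\ge2$, there is a balanced row-stochastic $Q$ with $\operatorname{nnz}(Q)\le s(m+2n^2)$ and*
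$$(1-1/s)H(P)\preceq H(Q)\preceq H(P).$$
*If $\varepsilon=1/s$, $s=o(n)$ and $n^2=o(m)$, the worst-case size of an optimal $\varepsilon$-sparsifier is $(1+o(1))\,m/\varepsilon$.*

## 6 An Example

Let $m=n\ge\varepsilon^{-2}$ be even, take uniform marginals, and split the indices into two halves. Let the cost be $0$ within a half and $\eta\log3$ across halves. The EOT solution has $P_{ij}=3/(2n)$ within halves and $P_{ij}=1/(2n)$ across them. It has rank two, and $p=5/(4n)$.

Thresholding at $\rho\le1/(2n)$ deletes nothing. Any larger admissible threshold, $1/(2n)<\rho<1/n$, deletes all cross entries outside the one retained row. For the vector $f$ equal to $\pm1$ on the two halves, only that row then has nonzero variance. Thus $f^\top H(P_\rho)f=f^\top H(P)f/n$. The sizes needed for relative accuracy $\varepsilon$ are as follows.

| Method | Nonzero entries |
|---|---|
| Threshold and renormalize | $n^2$ |
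| Best two-dual sparsifier | $\Theta(n/\varepsilon^2)$ |
| Best semi-dual sparsifier | $\Theta(n/\varepsilon)$ |

## 7 Conclusion

We have determined, up to constants, how many entries a row-stochastic surrogate needs in the worst case to reproduce a semi-dual Hessian. Each eliminated variable costs order $1/\varepsilon$ entries, and each retained variable costs order $1/\varepsilon+r_\varepsilon$. For the quadratic cost on a grid, $r_\varepsilon$ can be replaced by a polylogarithmic term that is independent of the regularization, at the price of a small additive error. Besides reducing the dimension, the semi-dual formulation therefore admits sparser approximations than the two-dual one.

## A Limitations

The results concern the size of a sparsifier, and we report no numerical experiments. Algorithm 1 assumes exact arithmetic, has large constants, and costs more than a dense Newton step. Proposition 4.3 runs in nearly linear time, but it does not exploit a small $r_\varepsilon$ or a grid. We do not know whether the additive term in Theorem 4.5 can be removed without a dependence on the condition number.

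## B Proofs of Theoretical Results

### B.1 Proof of Lemma 3.1

Write $\psi=\psi_f$ and $z_i=a_i^{-1}\sum_jY_{ij}\psi_{ij}$. Subtracting a constant does not change a variance, so
$$
a_is_i\operatorname{Var}_{Q_i}(f)=\sum_jY_{ij}\psi_{ij}^2-a_iz_i^2/s_i.
$$
Summing over $i$ gives the identity with $R_f=\sum_ia_iz_i^2/s_i$.

Since $\sum_jX_{ij}\psi_{ij}=0$ for each $i$, we have $\|z\|_a^2=\delta(z\psi)$. Both $z$ and $\psi$ are sums of a function of $i$ and a function of $j$. Hence (2) gives $\|z\|_a^2\le\zeta\|z\|_a\|\psi\|_X$, which proves the bound on $R_f$. ∎

### B.2 Proof of Lemma 4.1

We first prove a partial coloring statement, following [13,14].

**Lemma B.1.** *Let $q\ge16$. For $s=1,2$, let $M_1^s,\dots,M_q^s\succeq0$ have order $d_s$ and satisfy $\sum_eM_e^s\preceq I$. Let $\mathcal S\subseteq\mathbb R^q$ be a subspace of codimension at most $q/16$. Then some $x\in\mathcal S\cap[-1,1]^q$ has at least $q/2$ coordinates equal to $\pm1$ and satisfies $\|\sum_ex_eM_e^s\|\le400\sqrt{d_s/q}$ for both $s$.*

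*Proof.* Put $\gamma_s=\sqrt{2d_s/q}$ and $A_s(x)=\sum_ex_e\operatorname{diag}(M_e^s,-M_e^s)$. Define
$$
\Phi_s(x)=\min_{z>\|A_s(x)\|}\Big\{z+\frac1q\operatorname{tr}(zI-A_s(x))^{-1}\Big\},\qquad\Psi=\frac{\Phi_1}{\gamma_1}+\frac{\Phi_2}{\gamma_2}.
$$
Then $\Phi_s\ge\|A_s\|$ and $\Psi(0)=4$. At the minimizing $z$, the matrix $R_s=(zI-A_s(x))^{-1}$ satisfies $\operatorname{tr}R_s^2=q$. Consequently $\|R_s\|\le\sqrt q$ and $\operatorname{tr}R_s\le q\gamma_s$.

Let $\|y\|=1$ and $0\le t\le1/(2\sqrt q)$. Since $\|A_s(y)\|\le1$, the matrix $Z=tR_s^{1/2}A_s(y)R_s^{1/2}$ has norm at most $1/2$. Thus $(I-Z)^{-1}\preceq I+Z+2Z^2$. Keeping each $z$ fixed, we get
$$
\Psi(x+ty)\le\Psi(x)+t\,\ell(y)+\frac{2t^2}{q}G(y),\qquad G(y)=\sum_s\gamma_s^{-1}\operatorname{tr}\big(R_s^2A_s(y)R_sA_s(y)\big),\tag{6}
$$
where $\ell$ is linear and $G$ is a positive semidefinite form.

Put $\bar M_e^s=\operatorname{diag}(M_e^s,M_e^s)$. The matrices $R_s$ are block diagonal, so
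$$
G_{ee}=\sum_s\gamma_s^{-1}\operatorname{tr}(R_s^2\bar M_e^sR_s\bar M_e^s)\le\sum_s\gamma_s^{-1}\operatorname{tr}(R_s^2\bar M_e^s)\operatorname{tr}(R_s\bar M_e^s).
$$
By Cauchy–Schwarz, $\sum_e\sqrt{G_{ee}}\le\sum_s(\gamma_s^{-1}\operatorname{tr}R_s^2\operatorname{tr}R_s)^{1/2}\le2q$. Hence at most $q/4$ coordinates have $G_{ee}>64$.

Start at $x=0$. Suppose more than $q/2$ coordinates lie in $(-1,1)$, and let $F$ consist of those among them with $G_{ee}\le64$. Then $|F|>q/4$. The vectors supported on $F$ that lie in $\mathcal S$ and are orthogonal to $x$ form a space of dimension at least $|F|-q/16-1\ge|F|/2$. The trace of $G$ on this space is at most $64|F|$, so it contains a unit vector $y$ with $G(y)\le128$.

Choose the sign of $y$ so that $\ell(y)\le0$. Move to $x+ty$, where $t\le1/(2\sqrt q)$ is as large as the cube permits. This increases $\|x\|^2$ by $t^2$ and, by (6), increases $\Psi$ by at most $256t^2/q$.

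Each step either fixes a coordinate at $\pm1$ or increases $\|x\|^2$ by $1/(4q)$. The walk therefore stops within $4q^2+q$ steps. Since $\|x\|^2\le q$, it stops with $\Psi\le260$. Thus $\|A_s(x)\|\le260\gamma_s\le400\sqrt{d_s/q}$. ∎

We now prove Lemma 4.1. Start with $w=\mathbf 1$. While $q=\operatorname{nnz}(w)>N$, put $S_s=\sum_ew_eM_e^s$. Apply Lemma B.1 on the support of $w$, using the matrices $(S_s^+)^{1/2}w_eM_e^s(S_s^+)^{1/2}$ and the subspace $\{x:(w_ex_e)_e\in\mathcal S\}$. Here $S_s^+$ is the pseudoinverse. After replacing $x$ by $-x$ if necessary, at least $q/4$ coordinates equal $-1$. Update $w_e\leftarrow w_e(1+x_e)$.

This update preserves $w\ge0$ and $w-\mathbf 1\in\mathcal S$. It reduces the support to at most $3q/4$ and changes $S_s$ by a relative error of at most $400\sqrt{d_s/q}$. Over all rounds these errors sum to at most
$$
400\sqrt{d_s/N}\sum_{t\ge0}(3/4)^{t/2}\le3000\sqrt{d_s/N}=:\xi\le\tfrac12.
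$$
The accumulated factor lies in $[1-\xi,e^\xi]\subseteq[1-2\xi,1+2\xi]$. ∎

### B.3 Proof of Theorem 4.2

Lemma 4.1 applies with $d_1=2n$, $d_2=m+n$ and $\kappa=m+rn$. Put $Y=\operatorname{diag}(a)Q$. Because $Pv_1=\mathbf 1$, the equations preserve both marginals. In particular, $\delta$ vanishes on functions of $i$ alone and on functions of $j$ alone.

The second family and Lemma 3.1 give
$$
f^\top(H(Q)-H(P))f=\delta(\psi_f^2)-R_f,\qquad0\le R_f\le c_0^2\frac{m+n}N\|\psi_f\|_X^2.\tag{7}
$$
Let $\alpha=c_0\sqrt{2n/N}$. The first family and (2) give
$$
|\delta(\phi\phi')|\le\alpha\|\phi\|_X\|\phi'\|_X\tag{8}
$$
for all $\phi,\phi'$ of the form $f_j+(Ph)_i$. We claim that
$$
|\delta(\psi_f^2)|\le3\sigma_{r+1}\alpha\|\psi_f\|_X^2.\tag{9}
$$
If $\sigma_{r+1}\ge1/3$, this follows directly from (8).

Otherwise write $f=\sum_k\hat f_kv_k$ and $\pi=\sum_{k>r}\hat f_kPv_k$. We have the pointwise identity
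$$
(\psi_f)_{ij}^2=f_j^2-(Pf)_i^2-2(Pf)_i(\psi_f)_{ij}.
$$
The functional $\delta$ vanishes on the first two terms. The equations defining $\mathcal S$ also give $\delta((Pv_k)\psi_f)=0$ for $k\le r$. Hence $\delta(\psi_f^2)=-2\delta(\pi\psi_f)$. Since $\|\psi_f\|_X^2=\sum_k(1-\sigma_k^2)\hat f_k^2$,
$$
\|\pi\|_a^2=\sum_{k>r}\sigma_k^2\hat f_k^2\le\frac{\sigma_{r+1}^2}{1-\sigma_{r+1}^2}\|\psi_f\|_X^2\le\frac98\sigma_{r+1}^2\|\psi_f\|_X^2.
$$
Now (8) gives (9). Combining (7) and (9) proves the matrix inequalities.

Finally, take $r=r_\varepsilon$. By maximality, $\sigma_{r+1}^2<(r+1)\varepsilon^2\le2r\varepsilon^2$. With $N=c_0^2(4(m+n)/\varepsilon+200nr)$, the two error terms are at most $\varepsilon/2$ and $\varepsilon/4$. ∎

### B.4 Proof of Proposition 4.3

Write $H=H(P)$ and $\lambda_{ij}=X_{ij}(e_j-P_i)^\top H^+(e_j-P_i)$. Then
$$
\sum_{ij}\lambda_{ij}=n-1,\qquad X_{ij}(\psi_f)_{ij}^2\le\lambda_{ij}\|\psi_f\|_X^2.
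$$

*Estimating the scores.* We use the method of [8]. After a sign change, $\mathcal H(X)$ is a graph Laplacian with Schur complement $H$. With high probability, approximate Gaussian elimination [27] gives in nearly linear time a constant-factor spectral approximation of a Laplacian's pseudoinverse, which can also be applied in nearly linear time. Compress it to zero-sum vectors on the columns. This yields an operator $Z$ within constant factors of $H^+$.

Let $B$ have rows $\sqrt{X_{ij}}(e_j-P_i)^\top$, so that $B^\top B=H$. Then $\|BZz\|^2=\Theta(z^\top H^+z)$ for $z\perp\mathbf 1$. Multiplication by $B^\top$ costs $O(mn)$ operations. A Johnson–Lindenstrauss projection with $O(\log(mn))$ rows therefore gives estimates $\lambda_{ij}\le\hat\lambda_{ij}\le O(\lambda_{ij})$ for all entries, with high probability, in $\widetilde O(mn)$ operations.

*Sampling.* Put $\omega=\varepsilon/(400\log(m+n))$. The level of $(i,j)$ is the least integer $l\ge0$ with $2^l\varepsilon P_{ij}\ge\hat\lambda_{ij}$. Let $p_{il}$ be the total mass of level $l$ in row $i$ of $P$.

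For each nonempty level of each row, draw $\lfloor2^lp_{il}/\omega\rfloor$ samples, and one more with probability equal to the fractional part of $2^lp_{il}/\omega$. Each sample independently picks an entry $j$ of that level with probability $P_{ij}/p_{il}$ and adds $2^{-l}\omega$ to $\widetilde P_{ij}$, starting from $\widetilde P=0$. Let $Q$ be the row normalization of $\widetilde P$.

We have $\mathbb E\widetilde P=P$, and the row sums $s_i$ of $\widetilde P$ satisfy $|s_i-1|\le\sum_l2^{-l}\omega=2\omega$. The expected number of samples is at most $(m+2\sum\hat\lambda_{ij}/\varepsilon)/\omega$. Markov's inequality gives the asserted size with probability at least $9/10$. If that size exceeds $mn$, we return $P$ instead.

*Accuracy.* We use the matrix Chernoff bound [26]. If independent positive semidefinite matrices of order $D$ are each at most $\rho I$ and have expected sum $I$, their sum is $\approx_tI$ with probability at least $1-2De^{-t^2/(3\rho)}$, for $t\le1$.

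One sample contributes the form $\phi\mapsto a_i2^{-l}\omega\phi_{ij}^2$. For $\phi=\psi_f$ this is at most $\omega\varepsilon\|\phi\|_X^2$. A general sum of a row function and a column function has the orthogonal decomposition $\phi=u+\psi_f$, so there the contribution is at most $2\omega\|\phi\|_X^2$.

Put $Y=\operatorname{diag}(a)\widetilde P$. Except with probability $4(m+n)^{-3}$, we obtain $|\delta(\psi_f^2)|\le(\varepsilon/4)\|\psi_f\|_X^2$ for all $f$, and $\mathcal H(Y)\approx_{\sqrt\varepsilon/4}\mathcal H(X)$. By Lemma 3.1, $\sum_ia_is_i\operatorname{Var}_{Q_i}(f)$ is within a factor $1\pm3\varepsilon/8$ of $f^\top Hf$. Since $|s_i-1|\le\varepsilon/200$, it follows that $H(Q)\approx_\varepsilon H$. ∎

### B.5 Proof of Lemma 4.4

Define the nonnegative convex functions $D_i=\max_{i'}\ell_{i'}-\ell_i$ on $\mathbb R^d$. All entries of $P$ are at most one, so $\max_{i'}\ell_{i'}\le h$ on $\mathcal G$. Hence $P_{iy}\le e^{-D_i(y)}$. Put
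$$
T_i=\{y\in\mathcal G:D_i(y)\le L\}.
$$
This set is nonempty because $L\ge\log n$. Outside it, $P_{iy}\le e^{-L}$.

**Step 1: a symmetric body for each row.** Among the simplices with vertices in $T_i$ that span its affine hull, choose one of largest volume. Let $d'\le d$ be its dimension and $y_i$ its centroid. Then $y_i$ lies in the lattice $\Lambda=\frac1{(d+1)!}\mathbb Z^d$, and $D_i\le L$ on the simplex. Define
$$
\mathcal C_i=\{y\in\operatorname{conv}\mathcal G:D_i(y)\le2L\},\qquad K_i=\{z:y_i\pm z\in\mathcal C_i\},\qquad U_i=y_i+\tfrac12K_i.
$$
Each $K_i$ is convex and symmetric about the origin.

By maximality of the simplex, every $y\in T_i$ has barycentric coordinates in $[-1,1]$. These differ from $1/(d'+1)$ by at most $(d'+2)/(d'+1)$. Both points $y_i\pm(y-y_i)/(d+2)$ therefore lie in the simplex, and
$$
T_i\subseteq y_i+(d+2)K_i.\tag{10}
$$

**Step 2: overlapping bodies are comparable.** Suppose $o\in U_i\cap U_k$. Consider the affine function $v=\ell_k-\ell_i=D_i-D_k$, with linear part $\dot v$. We have $|v(o)|\le2L$. Also $o+K_i/2\subseteq\mathcal C_i$, so $v\le2L$ on this set. By the symmetry of $K_i$, it follows that $|\dot v|\le8L$ on $K_i$. Exchanging $i$ and $k$ gives the same bound on $K_k$.

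In particular, $D_k=D_i-v\le8L$ on $o+K_i/2$. The point $2y_k-o$ lies in $\mathcal C_k$. Taking midpoints with it shows that $y_k+K_i/4$ lies in $\operatorname{conv}\mathcal G$ and that $D_k\le5L$ there. Since $D_k(y_k)\le L$, convexity gives $D_k\le2L$ on $y_k+K_i/16$. Thus $K_i\subseteq16K_k$, and hence $y_i-y_k\in9K_k$.

Put $\lambda=16d+41$. Using (10) and the bound on $\dot v$ over $K_k$, we conclude that
$$
T_i\subseteq y_k+\lambda K_k,\qquad|\ell_i-\ell_k|\le9\lambda L\ \text{ on }y_k+\lambda K_k.\tag{11}
$$

**Step 3: counting columns.** Choose a maximal set of rows $k$ whose bodies $U_k$ are pairwise disjoint. Assign each row $i$ to a chosen $k$ with $U_i\cap U_k\ne\emptyset$. This defines the sets $I_k$. Put $J_k=\mathcal G\cap(y_k+\lambda K_k)$.

If two points of $\Lambda\cap\lambda K_k$ are congruent modulo $4\lambda\Lambda$, their difference divided by $4\lambda$ lies in $\Lambda\cap K_k/2$. Each of the $(4\lambda)^d$ residue classes therefore contains at most $|\Lambda\cap K_k/2|=|\Lambda\cap U_k|$ such points. Since $J_k-y_k\subseteq\Lambda\cap\lambda K_k$ and the chosen bodies are disjoint,
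$$
\sum_k|J_k|\le(4\lambda)^d\,|\Lambda\cap\operatorname{conv}\mathcal G|\le\big(4\lambda(d+1)!\big)^dn.
$$

**Step 4: low rank.** Let $B=9\lambda L$, $t=\lceil e^2B\rceil$ and $E_t(z)=\sum_{l<t}z^l/l!$. For $|z|\le B$,
$$
|e^z-E_t(z)|\le e^B(eB/t)^t\le e^{B-t}\le e^{-L}.
$$
For $i\in I_k$, set $\widehat P_{iy}=P_{ky}E_t(\ell_i(y)-\ell_k(y))$ on $J_k$, and set $\widehat P_{iy}=0$ elsewhere. Since $P_{iy}=P_{ky}e^{\ell_i(y)-\ell_k(y)}$, both parts of (11) together give $|P_{iy}-\widehat P_{iy}|\le e^{-L}$ for all $y$.

Each row of the block is the fixed function $P_{k\cdot}$ times a polynomial of degree less than $t$ in $d$ variables. Its rank is thus at most $t^d=O_d(L^d)$. ∎

### B.6 Proof of Theorem 4.5

Apply Lemma 4.4 with $L=\log(8n/\tau)$. For $Y_{ij}=w_{ij}X_{ij}$, split $Y-X=E_{\rm in}+E_{\rm out}$ into its parts inside and outside $\bigcup_kI_k\times J_k$. Impose three sets of homogeneous equations on $w-\mathbf 1$:

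- All row and column sums of $Y-X$ vanish.
- The entries of $E_{\rm out}$ sum to zero.
- For each $k$ and each $j\in J_k$, we have $\sum_{i\in I_k}(Y-X)_{ij}\widehat P_i=0$.

By Lemma 4.4, their total rank is at most $m+n+1+O_d(nL^d)$. Apply Lemma 4.1 with both families equal to the family $M^2$ of Algorithm 1. This gives a balanced $Q$ of the stated size with $\mathcal H(Y)\approx_{\sqrt\varepsilon}\mathcal H(X)$. In Lemma 3.1 we then have $0\le R_f\le\varepsilon f^\top H(P)f$.

Since the marginals agree, $\delta(\psi_f^2)=-2f^\top(Y-X)^\top Pf$. The third set of equations gives $E_{\rm in}^\top\widehat P=0$, so
$$
(Y-X)^\top P=E_{\rm in}^\top(P-\widehat P)+E_{\rm out}^\top P.
$$
The absolute entries of $E_{\rm in}$ sum to at most $2$, and each row of $P-\widehat P$ has $\ell^1$ norm at most $ne^{-L}$. Outside the blocks, $X$ has mass at most $ne^{-L}$, and $Y$ has the same mass there. The absolute entries of $E_{\rm out}$ therefore sum to at most $2ne^{-L}$.

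It follows that the absolute entries of $(Y-X)^\top P$ sum to at most $4ne^{-L}=\tau/2$. Hence $|\delta(\psi_f^2)|\le\tau\|f\|^2$, and Lemma 3.1 finishes the proof. ∎

### B.7 Proof of Proposition 5.1

Write $\|Y\|_*^2=\sum_{ij}Y_{ij}^2/a_i$. Then $\|X\|_*^2=p$, and Cauchy–Schwarz gives
$$
\operatorname{nnz}(Y)\,\|Y\|_*^2\ge m_a\Big(\sum_{ij}Y_{ij}\Big)^2.\tag{12}
$$

(i) Put $Y=\operatorname{diag}(a)Q$. Taking traces gives $1-\|Y\|_*^2\ge(1-\varepsilon)(1-p)-n\tau$. Thus $\|Y\|_*^2\le\varepsilon+p+n\tau$, and (12) applies.

(ii) Apply (2) to $(u,0)$ and $(0,f)$. This gives $|u^\top(Y-X)f|\le\varepsilon\|u\|_a\|f\|_\nu$. Taking $f=e_j$ and optimizing over $u$ yields $\sum_i(Y-X)_{ij}^2/a_i\le\varepsilon^2\nu_j$. Summing over $j$ gives $\|Y-X\|_*\le\varepsilon$, so $\|Y\|_*\le\varepsilon+\sqrt p$. Taking $u=\mathbf 1$ and $f=\mathbf 1$ gives $\sum Y_{ij}\ge1-\varepsilon$. Now use (12). ∎

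### B.8 Proof of Theorem 5.2

We use two families of plans.

**Lemma B.2.** *Let $a_i=1/m$ and $P_{ij}=1/n$. Every $\varepsilon$-sparsifier has $\Omega(\min\{mn,(m+n)/\varepsilon\})$ nonzero entries.*

*Proof.* Proposition 5.1(i) gives at least $m/(\varepsilon+1/n)$ entries, which suffices when $m>n/2$.

Suppose $m\le n/2$. We have $H(P)=I/n-\mathbf 1\mathbf 1^\top/n^2$. Put $\tilde\nu=Q^\top a$ and $J=\{j:\tilde\nu_j\le(1+\varepsilon)/n\}$. If more than $m$ columns lay outside $J$, some nonzero $f$ supported on them would satisfy $Qf=0$. Then $f^\top H(Q)f>(1+\varepsilon)\|f\|^2/n$, which is impossible. Hence $|J|\ge n/2$.

Also $\tilde\nu_j\ge H(Q)_{jj}\ge1/(4n)$ for all $j$. The entries of the column submatrix $Q_J$ therefore sum to at least $m/8$. On the other hand,
$$
\frac1mQ_J^\top Q_J=\operatorname{diag}(\tilde\nu_J)-H(Q)_{JJ}\preceq\frac{2\varepsilon}nI+\frac{\mathbf 1\mathbf 1^\top}{n^2}.
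$$
The left side has rank at most $m$, so its trace is at most $(2\varepsilon m+1)/n$. Cauchy–Schwarz now gives $\operatorname{nnz}(Q)\ge mn/(64(1+2\varepsilon m))$. ∎

For the second family, fix an integer $1\le h\le\min\{m,n/2\}$. Divide the rows into $h$ nonempty groups, and choose $a$ so that each group has mass $1/h$. Divide the columns into $T=\{1,\dots,h\}$ and a set $J$ of size $n'=n-h$. A row of group $t$ puts mass $1/2$ on column $t$ and spreads the rest uniformly over $J$. Call this matrix $P^\circ$.

**Lemma B.3.** *If $\varepsilon\le1/128$, every $\varepsilon$-sparsifier $Q$ of $P^\circ$ satisfies*
$$\operatorname{nnz}(Q)\ge\frac{n'}{16}\min\Big\{h,\frac1{4\varepsilon^2}\Big\}.$$

*Proof.* Write $H=H(P^\circ)$, $\widetilde H=H(Q)$, $W=Q^\top\operatorname{diag}(a)Q$ and $N=\operatorname{nnz}(Q)$. The off-diagonal entries of $\widetilde H$ are those of $-W$. Direct calculation gives
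$$
H_{TT}=\frac{I}{4h},\qquad H_{TJ}=-\frac{\mathbf 1\mathbf 1^\top}{4hn'},\qquad H_{JJ}\preceq\frac I{n'}.
$$

We first show that, on average, each row of $Q$ uses essentially one column of $T$. Since $\operatorname{tr}H_{TT}=\mathbf 1_T^\top H\mathbf 1_T=1/4$,
$$
\sum_{t\ne t'\in T}W_{tt'}=\operatorname{tr}\widetilde H_{TT}-\mathbf 1_T^\top\widetilde H\mathbf 1_T\le\varepsilon/2.
$$
Let $t(i)$ maximize $Q_{it}$ over $t\in T$. Put $s_i=\sum_{t\in T}Q_{it}$ and $z_i=s_i-Q_{it(i)}$. Then
$$
\sum_{t\ne t'\in T}Q_{it}Q_{it'}=\sum_{t\in T}Q_{it}(s_i-Q_{it})\ge s_iz_i\ge z_i^2.
$$
Averaging with the weights $a_i$ gives $\sum_ia_iz_i\le\sqrt{\varepsilon/2}\le1/16$.

The entries of $W_{TJ}$ sum to $\mathbf 1_T^\top\widetilde H\mathbf 1_T\ge(1-\varepsilon)/4$. Consider the positions $(t(i),j)$ with $j\in J$ and $Q_{ij}>0$. There are at most $N$ of them, and the mass of $W_{TJ}$ at all other positions is at most $\sum_ia_iz_i$. These positions therefore carry mass at least $1/8$, so
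$$
\|W_{TJ}\|_F\ge\frac1{8\sqrt N}.
$$

By (2), each row of $(\widetilde H-H)_{TJ}$ has Euclidean norm at most $\varepsilon/\sqrt{4hn'}$. Thus
$$
\|W_{TJ}\|_F\le\frac1{4\sqrt{hn'}}+\frac{\varepsilon}{2\sqrt{n'}}.
$$
Comparing the two bounds gives $N\ge n'/\big(4(h^{-1/2}+2\varepsilon)^2\big)$, which implies the claim. ∎

We now prove the theorem. The plan of Lemma B.2 has rank one, and it has the form (3) when all source points coincide. If $\varepsilon>1/256$, then $nr\le256n/\varepsilon$, and this plan suffices.

Otherwise put $h=\min\{r,\lfloor n/2\rfloor\}\ge r/3$, and choose $h$ distinct points on the unit circle. Place column $t\in T$ and the sources of group $t$ at the $t$-th point. Place the columns of $J$ at the origin. In (3), take $k=0$, $\beta_t=1$ on $T$, and $\beta_j=e^{1/\eta}/n'$ on $J$.

The resulting positive matrix $P$ has at most $h$ distinct rows, so $r_\varepsilon(P)\le r$. It tends to $P^\circ$ as $\eta\to0$. Both Hessians have kernel $\operatorname{span}\{\mathbf 1\}$. For small enough $\eta$, every $\varepsilon$-sparsifier of $P$ is therefore a $2\varepsilon$-sparsifier of $P^\circ$. By Lemma B.3, it has at least
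$$
\frac n{32}\min\Big\{\frac r3,\frac1{16\varepsilon^2}\Big\}\ge\frac{nr}{512}
$$
entries. Choosing whichever of the two plans gives the larger bound proves the theorem. ∎

### B.9 Proof of Theorem 5.3

Let $\mathcal Q$ be the finite set of probability vectors in $\mathbb R^n$ whose entries are multiples of $1/s$. Each has at most $s$ nonzero entries. Consider nonnegative variables $\pi_i(q)$, for $q\in\mathcal Q$, subject to $\sum_q\pi_i(q)=1$ for every $i$ and
$$
\sum_{i,q}a_i\pi_i(q)(q-P_i)P_i^\top=0,\qquad\sum_{i,q}a_i\pi_i(q)(q-P_i)(q-P_i)^\top=\frac1sH(P).\tag{13}
$$
This system is feasible: take $\pi_i$ to be the law of the empirical distribution of $s$ independent samples from $P_i$. It has at most $m+2n^2$ equations, so it has a basic feasible solution with at most that many positive variables.

For such a solution, put $Q_i=\sum_q\pi_i(q)q$. Then $\operatorname{nnz}(Q)\le s(m+2n^2)$. Multiplying the first equation of (13) by $\mathbf 1$ shows that $Q$ is balanced. The same equation cancels the cross terms in (1), leaving
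$$
H(P)-H(Q)=\sum_ia_i(Q_i-P_i)(Q_i-P_i)^\top.
$$
By Jensen's inequality and the second equation of (13), this matrix lies between $0$ and $H(P)/s$.

For $\varepsilon=1/s$ and $n^2=o(m)$, the size is at most $(1+o(1))m/\varepsilon$. By Proposition 5.1(i), the uniform plan needs at least $m/(\varepsilon+1/n)$ entries. This is $(1-o(1))m/\varepsilon$ when $s=o(n)$. ∎
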